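# Global Hankel norm synthesis: complexity and controller order

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far output feedback can reduce the memory of a stabilizable and detectable linear plant, when memory is measured by the closed-loop Hankel norm and linear controllers of any order are allowed. For discrete time plants with rational data, the globally optimal extended Hankel norm is computed to accuracy $\varepsilon$ in time polynomial in the size of the data and $\log(1/\varepsilon)$. For regular plants the algorithm also returns a controller. The same holds for the usual Hankel norm under a nondegeneracy condition. For each fixed plant with optimal value $\gamma$, a controller of order $O(\log^2(1/\varepsilon)+1/(\gamma+\varepsilon))$ is $\varepsilon$-optimal, and examples show that both terms are needed. One example has three states, integer data, and the unattained optimal value $\pi/2$. Continuous time versions are included.

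**Keywords** System memory · Hankel norm · controller design · controller order · semidefinite programming · polynomial time

## 1 Introduction

A controlled system keeps responding after a disturbance has ended. The Hankel norm measures this ringing: it is the largest gain, in the energy norm, from inputs acting before a given instant to outputs observed afterwards. A designer would like to know how small feedback can make this gain, and how complicated the controller has to be.

Dao and Noll [3] call this problem Hankel synthesis. They fix a controller structure and give a bundle method whose accumulation points are critical. This leaves open how far the result is from the best possible one. For the $H_2$- and $H_\infty$-norms, the corresponding question is answered by Riccati equations or linear matrix inequalities (LMIs), with controllers of the order $n$ of the plant [4, 5]. Hankel norm model reduction also has an exact algebraic solution [6].

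This paper answers the question for Hankel synthesis with multivariable plants and unstructured linear time-invariant controllers. Plants are stabilizable and detectable. We work in discrete time, with the usual Hankel norm and with the extended norm of [3], which also charges the direct transmission.

- For regular plants and the extended norm, explicit LMIs yield an $\varepsilon$-optimal controller of order $O(n\log^2(\kappa/\varepsilon))$, where $\kappa$ measures the conditioning of the plant (Theorem 1).
- For each fixed plant and either norm, order $O(\log^2(1/\varepsilon))$ suffices if the optimal value is positive, and order $O(1/\varepsilon)$ suffices if it is zero (Theorem 2).
- For all plants with rational data, the optimal extended norm is computed in time polynomial in the size of the data and $\log(1/\varepsilon)$. So is an $\varepsilon$-optimal controller if the plant is regular. The usual norm is covered under a nondegeneracy condition (Theorem 3).
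- The orders $n\log^2(1/\varepsilon)$ and $1/\varepsilon$ are both necessary in examples. The optimal value can be transcendental for integer data, which excludes an exact solution of the classical algebraic kind (Theorem 4 and Proposition 3).

The problem is known to be convex in the Youla parameter, so that it can be approached by Ritz approximation [2]; see [15] for related schemes in multi-objective control. Convexity in infinite dimension does not by itself bound the order or the running time. The difficulty is that the Hankel norm involves two different Lyapunov matrices, while the standard linearization [16] requires a common one. Irrational optimal controllers are known in mixed $H_2/H_\infty$ control [9, 10] and in decentralized control [11]. We know of no earlier method for Hankel synthesis whose cost is polynomial in $\log(1/\varepsilon)$, and of no earlier sharp bound on the order.

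Our approach describes an unknown closed loop through the moments of a root of the product of its Gramians. Truncating the moments leaves an error at the far end of a Krylov chain. We remove this error by a damping operator which is a contraction for both Lyapunov norms at once.

Section 2 states the problem, and Sect. 3 characterizes closed loops. The LMIs are introduced in Sect. 4. Section 5 recovers a controller from them, and Sect. 6 bounds the loss. Singular plants are treated in Sect. 7, the algorithm in Sect. 8, and continuous time in Sect. 9. Section 10 contains the lower bounds.

### Notation

Standard facts from system theory can be found in [19]. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_i$ for the $i$th largest eigenvalue, taken to be zero beyond the dimension. The letter $c$ denotes positive absolute constants, not always the same.

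Transfer matrices are real rational functions of the delay $\zeta$,
$$G(\zeta)=D+\zeta C(I-\zeta A)^{-1}B=\sum_{j\geqslant0}G_j\zeta^j .$$
They are stable if they have no pole in $|\zeta|\leqslant1$. We write $\deg G$ for the McMillan degree, $\|G\|_\infty$ for the supremum on the unit circle, and $\|G\|_2^2=\sum_j\|G_j\|_F^2$.

The Hankel operator $\Gamma_G=(G_{i+j+1})_{i,j\geqslant0}$ of a stable $G$ has rank $\deg G$ and singular values $\sigma_i(G)=\lambda_i(XY)^{1/2}$, where $X,Y$ are the Gramians of a stable realization. The Hankel norm is $\|G\|_H=\sigma_1(G)\leqslant\|G\|_\infty$. If $G$ has $m$ columns, then
$$\|G-G_0\|_2\leqslant\sqrt m\,\|G\|_H,\qquad \sum_{j\geqslant0}\|G_{2j+r}\|\leqslant\sum_i\sigma_i(G)\leqslant \deg G\,\|G\|_H\quad(r=1,2).\tag{1}$$
These bounds come from the first block column, the block diagonal and the first block superdiagonal of $\Gamma_G$.

## 2 Hankel synthesis

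Let
$$P:\quad\begin{bmatrix}x(t+1)\\ z(t)\\ y(t)\end{bmatrix}=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&0\end{bmatrix}\begin{bmatrix}x(t)\\ w(t)\\ u(t)\end{bmatrix}$$
be a plant with $n\geqslant1$ states. Throughout, $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. Let $\mathcal T$ be the set of closed-loop transfer matrices $w\to z$ obtained with internally stabilizing controllers $(A_K,B_K,C_K,D_K)$ of any finite order. For $1\leqslant\eta\leqslant\infty$ put
$$\|T\|_{H,\eta}=\max\{\|T\|_H,\ \|T(0)\|/\eta\},\qquad\gamma_\eta=\inf_{T\in\mathcal T}\|T\|_{H,\eta}.\tag{2}$$
The choice $\eta=1$ gives the extended Hankel norm of [3, Definition 1], and $\eta=\infty$ gives the usual one. For $0<\varepsilon\leqslant\frac12$, a stabilizing controller is *$\varepsilon$-optimal* if $\|T\|_{H,\eta}\leqslant\gamma_\eta+\varepsilon$. The least order of such a controller is denoted by $k_\eta(\varepsilon)$.

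Choose $F,L$ such that $A_F=A+B_2F$ and $A_L=A+LC_2$ are stable. The Youla parametrization [19] states that
$$\mathcal T=\{T_{11}+T_{12}QT_{21}:\ Q\text{ stable}\}.\tag{3}$$
The parameter $Q$ corresponds to the controller
$$\hat x(t+1)=A\hat x+B_2u-L(y-C_2\hat x),\qquad u=F\hat x+Q(y-C_2\hat x)\tag{4}$$
of order $n+\deg Q$. Here $T_{11}$ is the closed loop for $Q=0$, and
$$T_{12}=(A_F,B_2,C_1+D_{12}F,D_{12}),\qquad T_{21}=(A_L,B_1+LD_{21},C_2,D_{21}).$$

**Definition 1** The plant is *regular* if $T_{12}$ has full column rank and $T_{21}$ has full row rank on the unit circle. A *condition bound* for a regular plant is a number $\kappa\geqslant2$ such that, for some choice of $F,L$,

(i) $\kappa$ bounds all dimensions, the norms of the plant matrices and of $F,L$, and the sums $\sum_t\|A_F^t\|$ and $\sum_t\|A_L^t\|$;

(ii) $T_{12}^*T_{12}\succeq\kappa^{-2}I$ and $T_{21}T_{21}^*\succeq\kappa^{-2}I$ on the unit circle.

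Regularity is the usual rank hypothesis of $H_2$- and $H_\infty$-synthesis, and it does not depend on $F,L$. Taking $Q=0$ shows that $\gamma_\eta\leqslant\kappa^c$.

## 3 Representation of the closed loop

Put
$$S=\begin{bmatrix}A&B_1\\ C_1&D_{11}\end{bmatrix},\qquad B_u=\begin{bmatrix}B_2\\ D_{12}\end{bmatrix},\qquad C_y=\begin{bmatrix}C_2&D_{21}\end{bmatrix},$$
and let $N_u,N_y$ be the orthogonal projectors onto $\ker B_u^\top$ and $\ker C_y$.

Let $\mathcal H$ be a Euclidean space, with linear maps $\Pi:\mathcal H\to\mathbb R^n$ and $\iota:\mathbb R^n\to\mathcal H$ such that $\Pi\iota=I$. A hat denotes the direct sum with the identity on the $w$-space or the $z$-space, as appropriate. For a system matrix $\mathcal S=\begin{bmatrix}\mathcal A&\mathcal B\\ \mathcal C&\mathcal D\end{bmatrix}$ with state space $\mathcal H$, define the *residuals*
$$\rho_u(\mathcal S)=N_u(\hat\Pi\mathcal S-S\hat\Pi),\qquad\rho_y(\mathcal S)=(\mathcal S\hat\iota-\hat\iota S)N_y .$$
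The next lemma eliminates the controller, in the spirit of [5].

**Lemma 1** *Choose a basis of $\mathcal H$ made of the columns of $\iota$ and a basis of $\ker\Pi$. In this basis, $\mathcal S$ is the closed loop of $P$ with a controller of order $\dim\mathcal H-n$ if and only if both residuals vanish.*

*Proof* Write $\Delta=\mathcal S-\hat\iota S\hat\Pi$, with rows grouped as $(x,z\mid x_K)$ and columns as $(x,w\mid x_K)$. Then $\mathcal S$ is a closed loop exactly when
$$\Delta=\begin{bmatrix}B_uD_KC_y&B_uC_K\\ B_KC_y&A_K\end{bmatrix}.$$
The residuals vanish exactly when the first block row of $\Delta$ maps into the range of $B_u$ and the first block column vanishes on $\ker C_y$. This is clearly necessary. If it holds, take $D_K=B_u^\dagger\Delta_{11}C_y^\dagger$, $C_K=B_u^\dagger\Delta_{12}$, $B_K=\Delta_{21}C_y^\dagger$ and $A_K=\Delta_{22}$, where $\dagger$ is the pseudoinverse. □

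**Lemma 2** *Let $\Sigma\succ0$ be self-adjoint on $\mathcal H$, and let $0<r<1$. Suppose that*
$$\big\|\begin{bmatrix}\mathcal A&\mathcal B\end{bmatrix}\big\|\leqslant r,\qquad\left\|\begin{bmatrix}\Sigma\mathcal A\\ \mathcal C\end{bmatrix}x\right\|\leqslant r\|\Sigma x\|\quad(x\in\mathcal H).\tag{5}$$
*Then $\mathcal A$ is stable, and the transfer matrix $T$ of $\mathcal S$ satisfies $\sigma_i(T)\leqslant r\lambda_i(\Sigma)$ for all $i$.*

*Proof* We have $\|\mathcal A\|<1$. The two inequalities imply that $I$ and $r^2\Sigma^2$ satisfy the controllability and observability Lyapunov inequalities, respectively. Hence $X\preceq I$ and $Y\preceq r^2\Sigma^2$, and so $\lambda_i(XY)\leqslant r^2\lambda_i(\Sigma)^2$. □

## 4 A semidefinite relaxation

Fix $\eta<\infty$, and consider first the specification $\|T\|_{H,\eta}<1$. Call an integer $p$ *admissible* if $2^p\geqslant\max\{16,\eta,\|S\|\}$, and put
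$$\delta=2^{-p},\qquad d=7p^2,\qquad N=2n(d+1).$$

To motivate the variables, suppose that (5) holds with $\delta I\preceq\Sigma\preceq I$. The root $\Theta=\Sigma^{1/p}$ has its spectrum in $[\frac12,1]$. With $E=[\Pi^*\ \ \iota]$ and $V=[E\ \ \Theta E\ \cdots\ \Theta^dE]$, form
$$M_j=E^*\Theta^jE,\qquad\mathbf A=V^*\mathcal AV,\qquad\mathbf B=V^*\mathcal B,\qquad\mathbf C=\mathcal CV,\qquad\mathbf D=\mathcal D.\tag{6}$$
The sizes of these matrices do not depend on the controller order. Multiplication by $\Sigma$ shifts the block index by $p$, so both inequalities in (5) lead to LMIs. Treating such products as unknowns is the idea of noncommutative moment relaxations [14].

Our unknowns are therefore symmetric matrices $M_0,\dots,M_{2d+1}$ of size $2n$, where the off-diagonal $n\times n$ blocks of $M_0$ are fixed to $I$, and matrices $\mathbf A,\mathbf B,\mathbf C,\mathbf D$ of the sizes in (6). Put
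$$\mathbf M=(M_{i+j})_{i,j=0}^d,\qquad\mathbf M'=(M_{i+j+1})_{i,j=0}^d .$$
Let $e_1$ consist of the first $n$ columns of $I_N$, and $e_2$ of the next $n$. Let $J_0$ consist of the first $N-2np$ columns, and $J_p$ of the last $N-2np$. Define
$$R_u=\begin{bmatrix}e_1^\top\mathbf A-Ae_1^\top\mathbf M&e_1^\top\mathbf B-B_1\\ \mathbf C-C_1e_1^\top\mathbf M&\mathbf D-D_{11}\end{bmatrix},\qquad R_y=\begin{bmatrix}\mathbf Ae_2-\mathbf Me_2A&\mathbf B-\mathbf Me_2B_1\\ \mathbf Ce_2-C_1&\mathbf D-D_{11}\end{bmatrix}.$$

For $H_1,H_2\succ0$ write $\|X\|_{H_1,H_2}=\|H_1^{-1/2}XH_2^{-1/2}\|$. The bound $\|X\|_{H_1,H_2}\leqslant r$ stands for the LMI $\begin{bmatrix}rH_1&X\\ X^\top&rH_2\end{bmatrix}\succeq0$. The system $\mathcal L_p$ consists of
$$\mathbf M\succ0,\qquad\tfrac12\mathbf M\preceq\mathbf M'\preceq\mathbf M,\qquad M_0\preceq\delta^{-2}I,\tag{7a}$$
$$\|N_uR_u\|_{I,\,\mathbf M\oplus I}\leqslant\delta^6,\qquad\|R_yN_y\|_{\mathbf M\oplus I,\,I}\leqslant\delta^6,\tag{7b}$$
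$$\|[\mathbf A\ \ \mathbf B]\|_{\mathbf M,\,\mathbf M\oplus I}\leqslant1-\delta,\qquad\|\mathbf C\|_{I,\,\mathbf M}\leqslant1,\qquad\|\mathbf D\|\leqslant\eta-\delta,\tag{7c}$$
$$\left\|\begin{bmatrix}J_p^\top\mathbf AJ_0\\ \mathbf CJ_0\end{bmatrix}\right\|_{(J_0^\top\mathbf MJ_0)\oplus I,\ J_p^\top\mathbf MJ_p}\leqslant1-\delta.\tag{7d}$$
A solution has *margin* $\mu$ if all these LMIs hold with $\succeq\mu I$ in place of $\succeq0$ or $\succ0$. For a general level $\gamma>0$, we write $\mathcal L_p(\gamma)$ for the system $\mathcal L_p$ of the plant with output $z/\gamma$.

## 5 Recovering a controller

Fix a solution of $\mathcal L_p$. Let $\mathcal H$ be $\mathbb R^N$ with the scalar product $a^\top\mathbf Mb$. In this section, norms and adjoints refer to that product. Define
$$\Theta=\mathbf M^{-1}\mathbf M',\quad\Sigma=\Theta^p,\quad\Pi=e_1^\top\mathbf M,\quad\iota=e_2,\quad\mathcal S=\begin{bmatrix}\mathbf M^{-1}\mathbf A&\mathbf M^{-1}\mathbf B\\ \mathbf C&\mathbf D\end{bmatrix}.$$
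Then $\Pi\iota=I$ and $E=[\Pi^*\ \ \iota]=[e_1\ \ e_2]$. The operator $\Theta$ is self-adjoint, and (7a)–(7c) give
$$\tfrac12I\preceq\Theta\preceq I,\quad\delta I\preceq\Sigma\preceq I,\quad\|E\|\leqslant\delta^{-1},\quad\|\mathcal S\|\leqslant2\delta^{-1},\quad\|\rho_u(\mathcal S)\|,\|\rho_y(\mathcal S)\|\leqslant\delta^6.\tag{8}$$

Let $\mathcal H_j$ be the span of the coordinate blocks $0,\dots,j$. For $j<d$, block column $j$ of $\mathbf M'$ equals block column $j+1$ of $\mathbf M$. Thus $\Theta$ shifts block $j$ to block $j+1$, and $\Sigma J_0=J_p$. Let $W$ be the orthogonal projector onto $\mathcal H_{d-p}^\perp$, and put $\mathcal O=\begin{bmatrix}\Sigma\mathcal A\\ \mathcal C\end{bmatrix}$. Then $\|\mathcal O\|\leqslant\sqrt2$, and (7d) says that
$$\|((I-W)\oplus I)\,\mathcal Ox\|\leqslant(1-\delta)\|\Sigma x\|\qquad(x\in\mathcal H_{d-p}).\tag{9}$$

This is the second inequality of (5), except at the end of the chain. We cannot simply cut that end off with $I-W$, since this projector need not be a contraction for the norm $\|\Sigma x\|$. The following operator takes its place. Its role is similar to that of an absorbing layer in wave computations [1].

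**Lemma 3** *Let $Z$ solve $\Sigma Z+Z\Sigma=W$. Then $\Psi=(I+\delta^{-6}Z\Sigma)^{-1}$ exists, and*
$$\|\Psi\|\leqslant1,\qquad\Sigma\Psi=\Psi^*\Sigma,\qquad\|W\Psi\|\leqslant\delta^3,\qquad\|(I-\Psi)E\|,\ \|(I-\Psi^*)E\|\leqslant\delta^7 .$$

*Proof* 1. The operator $Z=\int_0^\infty e^{-t\Sigma}We^{-t\Sigma}\,\mathrm dt$ is self-adjoint. So $K=Z\Sigma$ satisfies $K+K^*=W$ and $\Sigma K=K^*\Sigma$. If $x=(I+\delta^{-6}K)v$, then
$$\langle x,v\rangle=\|v\|^2+\tfrac12\delta^{-6}\|Wv\|^2.$$
Hence $\|v\|\leqslant\|x\|$, so that $\Psi$ exists and is a contraction. Moreover,
$$\tfrac12\delta^{-6}\|Wv\|^2\leqslant\|x\|\|v\|-\|v\|^2\leqslant\tfrac14\|x\|^2,$$
which gives $\|W\Psi\|\leqslant\delta^3$. The identity $\Sigma K=K^*\Sigma$ gives $\Sigma\Psi=\Psi^*\Sigma$.

2. We approximate $e^{-t\theta^p}$ on $[\frac12,1]$, uniformly in $t\geqslant0$, by Bernstein's classical argument. Put $\theta=(3+\cos\varphi)/4$ and $h=2/p\leqslant\frac12$. In the strip $|\operatorname{Im}\varphi|\leqslant h$,
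$$|\arg\theta|\leqslant\frac{\sinh h}{3-\cosh h}\leqslant0.6\,h<\frac{\pi}{2p}.$$
Therefore $|e^{-t\theta^p}|\leqslant1$ there, and the $j$th Fourier coefficient in $\varphi$ has modulus at most $e^{-h|j|}$. Truncation gives a polynomial $q_t$ in $\theta$ of degree at most $d-2p$ with
$$\|e^{-t\Sigma}-q_t(\Theta)\|\leqslant\frac{2e^{-h(d-2p)}}{e^h-1}\leqslant p\,e^{4-14p}\leqslant\delta^{15}.$$

3. Let $E'$ be $E$ or $\Sigma E$. Its range lies in $\mathcal H_p$, so $Wq_t(\Theta)E'=0$. Consequently,
$$\|ZE'\|\leqslant\int_0^\infty e^{-t\delta}\,\delta^{15}\,\delta^{-1}\,\mathrm dt=\delta^{13}.$$
The last two bounds now follow from $I-\Psi=\delta^{-6}\Psi Z\Sigma$ and $I-\Psi^*=\delta^{-6}\Psi^*\Sigma Z$. □

**Proposition 1** *Let $p$ be admissible. Every solution of $\mathcal L_p$ yields a stabilizing controller of order $n(14p^2+1)$ whose closed loop satisfies*
$$\|T\|_{H,\eta}<1,\qquad\sigma_i(T)\leqslant\lambda_i(\mathbf M^{-1}\mathbf M')^p\quad\text{for all }i.$$
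*If the plant and the solution are rational, the controller is computed from them in polynomial time.*

*Proof* 1. Put $\mathcal S'=\hat\Psi\mathcal S\hat\Psi$. Then $\|[\mathcal A'\ \ \mathcal B']\|\leqslant1-\delta$ and $\mathcal D'=\mathcal D$. By Lemma 3,
$$\mathcal O':=\begin{bmatrix}\Sigma\mathcal A'\\ \mathcal C'\end{bmatrix}=(\Psi^*\oplus I)\,\mathcal O\Psi,\qquad\|\Sigma\Psi x\|=\|\Psi^*\Sigma x\|\leqslant\|\Sigma x\|.$$
The contraction $\Psi_0=(I-W)\Psi$ maps into $\mathcal H_{d-p}$ and is within $\delta^3$ of $\Psi$. Replace both occurrences of $\Psi$ in $\mathcal O'$ by $\Psi_0$ and apply (9). Since $\|x\|\leqslant\delta^{-1}\|\Sigma x\|$, we obtain
$$\|\mathcal O'x\|\leqslant(1-\delta)\|\Sigma\Psi_0x\|+3\delta^3\|x\|\leqslant(1-\delta+4\delta^2)\|\Sigma x\|.\tag{10}$$

2. The residuals remain small. Indeed,
$$\rho_u(\mathcal S')=N_u(\hat\Pi\hat\Psi-\hat\Pi)\mathcal S\hat\Psi+\rho_u(\mathcal S)\hat\Psi+N_uS(\hat\Pi\hat\Psi-\hat\Pi),$$
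and $\|\Pi\Psi-\Pi\|\leqslant\delta^7$. Hence $\|\rho_u(\mathcal S')\|\leqslant4\delta^6$ by (8). In the same way, $\|\Psi\iota-\iota\|\leqslant\delta^7$ gives $\|\rho_y(\mathcal S')\|\leqslant4\delta^6$.

3. We now make the residuals vanish. Put $\Delta=\mathcal S'-\hat\iota S\hat\Pi$, $P_u=\hat\iota N_u\hat\Pi$, $P_y=\hat\iota N_y\hat\Pi$, and
$$\mathcal S''=\hat\iota S\hat\Pi+(I-P_u)\Delta(I-P_y).$$
We have $N_u\hat\Pi(I-P_u)=0$ and $(I-P_y)\hat\iota N_y=0$. By Lemma 1, $\mathcal S''$ is the closed loop of a controller of order $N-n=n(14p^2+1)$. Since $P_u\Delta=\hat\iota\rho_u(\mathcal S')$ and $\Delta P_y=\rho_y(\mathcal S')\hat\Pi$,
$$\|\mathcal S''-\mathcal S'\|\leqslant\|P_u\Delta\|+\|I-P_u\|\,\|\Delta P_y\|\leqslant4\delta^5(2+\delta^{-2})\leqslant5\delta^3.$$
With (10), this shows that $\mathcal S''$ satisfies (5) for $r=1-\delta+9\delta^2<1$. Also $\|\mathcal D''\|<\eta$. Lemma 2 gives stability and the stated bounds.

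4. We have $W=I-J_0(J_0^\top\mathbf MJ_0)^{-1}J_0^\top\mathbf M$. Thus the construction consists of one $p$th matrix power and a bounded number of matrix products, kernel computations and linear systems. Over $\mathbb Q$ these take polynomial time. □

## 6 Accuracy of the relaxation

In this section $P$ is regular with condition bound $\kappa$, $\eta$ is finite, and $0<\varepsilon\leqslant\frac12$. A quantity is called *moderate* if it is at most $(\kappa\eta/\varepsilon)^c$. In particular, such a bound does not depend on the order of a controller. We write $G^a(\zeta)=G(a\zeta)$.

**Lemma 4** *Let $T\in\mathcal T$ with $\|T\|_{H,\eta}\leqslant\kappa$. There are a polynomial $Q$ and $a\in(0,1)$ such that $\|Q\|_2$, $(1-a)^{-1}$ and $\|Q^a\|_\infty$ are moderate, and $T'=T_{11}+T_{12}Q^aT_{21}$ satisfies*
$$T'(0)=T(0),\qquad\sigma_i(T')\leqslant\sigma_i(T)+\varepsilon/4\quad\text{for all }i.$$

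*Proof* By (1), $\|T\|_2$ is moderate. The Youla parameter of $T$ has $H_2$-norm at most $\kappa^2\|T-T_{11}\|_2$, which is also moderate. Let $Q$ be a Taylor polynomial of that parameter, of degree so large that $\bar T=T_{11}+T_{12}QT_{21}$ satisfies $\|\bar T-T\|_\infty\leqslant\varepsilon/8$.

The Cauchy–Schwarz inequality gives $\|Q^a\|_\infty\leqslant\|Q\|_2(1-a)^{-1/2}$. The functions $T_{11},T_{12},T_{21}$ and their derivatives are bounded by $\kappa^c$ on the closed disk. Hence
$$\|T'-\bar T^a\|_\infty\leqslant\kappa^c(1+\|Q\|_2)(1-a)^{1/2},$$
which is at most $\varepsilon/8$ for some $a$ with $(1-a)^{-1}$ moderate. The operator $\Gamma_{\bar T^a}$ is obtained from $\Gamma_{\bar T}$ by multiplying on both sides with diagonal contractions, so $\sigma_i(\bar T^a)\leqslant\sigma_i(\bar T)$. Weyl's perturbation inequality completes the proof. □

**Proposition 2** *Let $T\in\mathcal T$ with $\|T\|_{H,\eta}\leqslant1-\varepsilon$. If $p\geqslant c\log(\kappa\eta/\varepsilon)$, then $p$ is admissible and $\mathcal L_p$ has a solution with margin $2^{-cp^3}$ such that*
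$$\lambda_i(\mathbf M^{-1}\mathbf M')^p\leqslant\sigma_i(T)+\varepsilon/2\quad\text{for all }i.$$

*Proof* 1. Take $Q=\sum_jQ_j\zeta^j$, $a$ and $T'$ from Lemma 4. Realize $Q^a$ by a shift register. Its state matrix is $a$ times a block shift, its input matrix is $a[I\ 0\ \cdots\ 0]^\top$, its output matrix is $[Q_1\ Q_2\ \cdots]$, and its direct term is $Q_0$.

Let $\mathcal S$ be the closed loop with the controller (4), in the coordinates $(x,\hat x,x_Q)$. Its norm is moderate, and its residuals vanish for $\Pi=[I\ 0\ 0]$ and $\iota=\Pi^\top$. In the coordinates $(x,x_Q,x-\hat x)$, the matrix $\mathcal A$ is block triangular. The three diagonal blocks are $A_F$, the scaled shift and $A_L$, and the other blocks have moderate norm. Expanding the powers of this triangular matrix shows that $\sum_t\|\mathcal A^t\|$ is moderate.

2. For $0\leqslant\tau\leqslant1$, let $X_\tau,Y_\tau$ solve
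$$X_\tau=\mathcal AX_\tau\mathcal A^\top+\mathcal B\mathcal B^\top+\tau I,\qquad Y_\tau=\mathcal A^\top Y_\tau\mathcal A+\mathcal C^\top\mathcal C+\tau I.\tag{11}$$
By step 1 there is a moderate $R\geqslant1$, independent of $\tau$, with
$$\tau I\preceq X_\tau,Y_\tau\preceq RI,\qquad\|X_\tau-X_0\|,\ \|Y_\tau-Y_0\|\leqslant\tau R.$$
For positive semidefinite matrices, $\|H_1^{1/2}-H_2^{1/2}\|\leqslant\|H_1-H_2\|^{1/2}$. So the choice $\tau=(\varepsilon/(8R))^2$ gives
$$\|Y_\tau^{1/2}X_\tau^{1/2}-Y_0^{1/2}X_0^{1/2}\|\leqslant2R\sqrt\tau=\varepsilon/4.$$

Equip the state space with the scalar product $v^\top X_\tau^{-1}v'$. Then $X_\tau Y_\tau$ is self-adjoint and positive. Its square root $\Sigma$ satisfies
$$\|\Sigma x\|^2=x^\top Y_\tau x,\qquad\Sigma\succeq\tau I,\qquad\lambda_i(\Sigma)\leqslant\sigma_i(T)+\varepsilon/2.\tag{12}$$
By (11), the inequalities (5) hold with $r=(1-\tau/R)^{1/2}$. Also $\|\Pi\|\leqslant R^{1/2}$ and $\|\iota\|\leqslant\tau^{-1/2}$. Therefore, once $\delta^{-1}$ exceeds a moderate number, $p$ is admissible, (5) holds with $r=1-2\delta$, and
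$$4\delta\leqslant\varepsilon,\qquad2\delta I\preceq\Sigma\preceq(1-2\delta)I,\qquad\|E\|\leqslant(2\delta)^{-1},\qquad\|\mathcal D\|\leqslant\eta-2\delta.$$
The spectrum of $\Theta=\Sigma^{1/p}$ then lies in $[\frac12+\delta/p,\ 1-\delta/p]$.

3. To make $V$ injective, add $d+1$ orthogonal copies of $\mathbb R^{2n}$ to the state space, and extend $\mathcal A,\mathcal B,\mathcal C$ by zero. On copy $j=0,\dots,d$, let $\Theta$ be multiplication by
$$\theta_j=\frac12+\frac{j+1}{4p(d+1)},$$
and let $E$ have the component $\delta^8(d+1)^{-1}I_{2n}$. Extend $\Sigma,\Pi,\iota$ through $\Sigma=\Theta^p$ and $E=[\Pi^*\ \ \iota]$.

The new components of $\Pi^*$ and $\iota$ are orthogonal, so $\Pi\iota=I$ is preserved. So is (5). The norm of $E$ grows by at most $\delta^8$, and the residuals are now at most $\|S\|\delta^8\leqslant\delta^7$.

4. Define the unknowns by (6). Then $\mathbf M=V^*V$ and $\mathbf M'=V^*\Theta V$. The added rows of $V$ form $\delta^8(d+1)^{-1}$ times the Vandermonde matrix of the $\theta_j$, tensored with $I_{2n}$. By Lagrange interpolation, the entries of the inverse Vandermonde matrix are at most $(8p(d+1))^d$ in modulus. Hence $\mathbf M\succeq2^{-cp^3}I$. Furthermore,
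$$R_u=(\hat\Pi\mathcal S-S\hat\Pi)(V\oplus I),\qquad R_y=(V^*\oplus I)(\mathcal S\hat\iota-\hat\iota S),\qquad VJ_p=\Sigma VJ_0 .$$
Each remaining LMI in (7) is thus one of the operator inequalities just established, or is obtained from one by a congruence with blocks $V$, $VJ_0$, $VJ_p$ or $I$. For (7d), the operator concerned is $\begin{bmatrix}\Sigma\mathcal A\\ \mathcal C\end{bmatrix}\Sigma^{-1}$. All these operator inequalities have slack at least $2^{-cp}$, which gives the margin.

Finally, $\mathbf M^{-1}\mathbf M'$ represents the compression of $\Theta$ to the range of $V$. Eigenvalue interlacing, (12) and $\theta_j^p\leqslant2\delta\leqslant\varepsilon/2$ give the last assertion. □

**Theorem 1** *Let $P$ be regular with condition bound $\kappa$, and let $1\leqslant\eta<\infty$ and $0<\varepsilon\leqslant\frac12$. Suppose that*
$$\gamma\geqslant\gamma_\eta+\varepsilon,\qquad p\geqslant c\log\big(\kappa\eta(1+\gamma)/\varepsilon\big).$$
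*Then $\mathcal L_p(\gamma)$ is feasible with margin $2^{-cp^3}$. Each of its solutions yields a stabilizing controller of order $n(14p^2+1)$ with $\|T\|_{H,\eta}<\gamma$. In particular,*
$$k_\eta(\varepsilon)\leqslant c\,n\log^2(\kappa\eta/\varepsilon).$$

*Proof* The plant with output $z/\gamma$ has condition bound $\kappa(1+\gamma)/\varepsilon$, and it has a closed loop of cost at most $1-\varepsilon/(2\gamma)$. Apply Propositions 2 and 1 to it. For the last statement, take $\gamma=\gamma_\eta+\varepsilon$ and recall that $\gamma_\eta\leqslant\kappa^c$. □

The construction controls all Hankel singular values at once.

**Corollary 1** *Let $P$ be regular with condition bound $\kappa$, let $0<\varepsilon\leqslant\frac12$, and let $T\in\mathcal T$ with $\|T\|_{H,1}\leqslant\kappa$. There is a stabilizing controller of order at most $c\,n\log^2(\kappa/\varepsilon)$ whose closed loop $T'$ satisfies $\sigma_i(T')\leqslant\sigma_i(T)+\varepsilon$ for every $i$.*

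*Proof* Apply Propositions 2 and 1 to the plant with output $z/(2\kappa)$, with $\eta=1$ and accuracy $\varepsilon/\kappa$. □

## 7 An extension to singular plants

We now drop regularity. Zeros on the unit circle impose interpolation conditions on the closed loop, and these can raise the optimal $H_\infty$-norm. We show that they never raise the optimal Hankel norm, although they may cost controller states.

If $T_{12}=0$ or $T_{21}=0$, then $\mathcal T=\{T_{11}\}$ and there is nothing to optimize. Otherwise let $\chi=\det(I-\zeta A_F)$. The Smith form gives
$$\chi T_{12}=U_1\operatorname{diag}(g_i)\,U_2,$$
where the $g_i$ are nonzero polynomials, and the polynomial matrices $U_1,U_2$ have a polynomial left inverse and a polynomial right inverse $U_2^R$, respectively. Factor $g_i=g_i^-g_i^0g_i^+$ according to the zeros inside, on and outside the unit circle, with $g_i^-$ and $g_i^0$ monic. Put
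$$\widetilde T_{12}=U_1\operatorname{diag}(g_i^-),\qquad\omega_1=\prod_ig_i^0,\qquad W_1=\chi\,U_2^R\operatorname{diag}\big(\omega_1/(g_i^0g_i^+)\big).$$
Then $W_1$ is stable and $T_{12}W_1=\omega_1\widetilde T_{12}$. Also, $T_{12}$ is $\widetilde T_{12}$ times a stable matrix. The transposed construction gives $\widetilde T_{21},\omega_2,W_2$ with $W_2T_{21}=\omega_2\widetilde T_{21}$.

Let $\widetilde P$ be a stable realization of
$$\begin{bmatrix}T_{11}&\widetilde T_{12}\\ \widetilde T_{21}&0\end{bmatrix}.$$
This plant is regular. Its stabilizing controllers are the stable systems $Q$, and its set of closed loops $\widetilde{\mathcal T}=\{T_{11}+\widetilde T_{12}Q\widetilde T_{21}\}$ contains $\mathcal T$.

**Lemma 5** *There is a constant $C$, depending only on the plant, with the following property. Let $G=\widetilde T_{12}Q\widetilde T_{21}$ with $Q$ stable, and let $\widetilde T=T_{11}+G$. For every integer $\ell\geqslant1$ and every $\varepsilon>0$, the plant $P$ has a stabilizing controller of order at most $\deg Q+C\ell$ whose closed loop satisfies*
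$$T(0)=\widetilde T(0),\qquad\|T\|_H\leqslant\max\{\|\widetilde T\|_H,\ C\|G\|_\infty/\ell\}+\varepsilon.$$
*In particular, $P$ and $\widetilde P$ have the same value $\gamma_\eta$ for every $\eta\in[1,\infty]$.*

*Proof* 1. Let $\omega=\omega_1\omega_2$, and put $\phi_a(\zeta)=\omega(\zeta)/\omega(a\zeta)$ for $0<a<1$. This function is stable, and $\phi_a(0)=1$. For $|\alpha|=|\zeta|=1$ we have $|\zeta-\alpha|\leqslant2|a\zeta-\alpha|$, so $\|\phi_a\|_\infty\leqslant2^{\deg\omega}$.

Thus $H_a=(\phi_a-1)G$ is bounded by $C\|G\|_\infty$ and tends to zero almost everywhere on the circle as $a\to1$. Up to a reflection, a Hankel operator is a compression of a multiplication operator. By dominated convergence, $\Gamma_{H_a}$ and its adjoint tend strongly to zero.

2. Let $X$ have finite rank, and let $Y_a$ be uniformly bounded operators such that $Y_a$ and $Y_a^*$ tend strongly to zero. We claim that
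$$\limsup_{a\to1}\|X+Y_a\|\leqslant\max\{\|X\|,\ \sup_a\|Y_a\|\}.\tag{13}$$
Write $X=P_1XP_2$ with orthogonal projectors of finite rank. Then $Y_a-(I-P_1)Y_a(I-P_2)$ tends to zero in norm, and $X+(I-P_1)Y_a(I-P_2)$ is an orthogonal direct sum. This proves (13).

3. Apply (13) $\ell$ times with $Y_a=\Gamma_{H_a}/\ell$, starting from $X=\Gamma_{\widetilde T}$ and allowing an error $\varepsilon/\ell$ each time. All intermediate operators have finite rank. We obtain $a_1,\dots,a_\ell$ such that
$$T=\widetilde T+\frac1\ell\sum_jH_{a_j}$$
satisfies the stated bound and $T(0)=\widetilde T(0)$. With $\psi(\zeta)=\ell^{-1}\sum_j1/\omega(a_j\zeta)$,
$$T=T_{11}+\psi\omega G=T_{11}+T_{12}(\psi W_1QW_2)T_{21}.$$
The Youla parameter $\psi W_1QW_2$ is stable and has degree at most $\deg Q+O(\ell)$. So (4) gives the required controller. □

**Theorem 2** *For every stabilizable and detectable plant and every $\eta\in[1,\infty]$, there is a constant $C$ such that*
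$$k_\eta(\varepsilon)\leqslant C\left(\log^2\frac1\varepsilon+\frac1{\gamma_\eta+\varepsilon}\right)\qquad(0<\varepsilon\leqslant\tfrac12).$$

*Proof* Implied constants may depend on $P$ and $\eta$. Put $g=\gamma_\eta+\varepsilon/2$. We first find $\widetilde T=T_{11}+G\in\widetilde{\mathcal T}$, with parameter $Q$, such that
$$\|\widetilde T\|_{H,\eta}\leqslant g,\qquad\deg Q=O(\log^2(1/\varepsilon)),\qquad\|\widetilde T(0)\|=O(1).\tag{14}$$

1. For $\eta<\infty$, this is Theorem 1 applied to $\widetilde P$.

2. Let $\eta=\infty$. By regularity, the space $\mathcal K=\{\widetilde T_{12}Q\widetilde T_{21}:Q\in H_2\}$ is closed in $H_2$. Let $\mathcal K_0$ be the space of constant matrices in $\mathcal K$. The parameter of an element of $\mathcal K_0$ is rational and lies in $H_2$, so it is stable. Adding an element of $\mathcal K_0$ therefore preserves both $\widetilde{\mathcal T}$ and the Hankel norm. We may thus restrict attention to closed loops with $G(0)\perp\mathcal K_0$.

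On the constant matrices orthogonal to $\mathcal K_0$, the distance to $\mathcal K$ is a norm. Since $\operatorname{dist}(G(0),\mathcal K)\leqslant\|G-G(0)\|_2$, inequality (1) gives
$$\|\widetilde T(0)\|\leqslant C_0(1+\|\widetilde T\|_H)$$
for these closed loops, with $C_0\geqslant1$ depending only on the plant. Put $g'=\gamma_\infty+\varepsilon/4$ and $\eta'=C_0(1+g')/g'$. Then $\gamma_{\eta'}\leqslant g'$, $\eta'=O(1/\varepsilon)$ and $\eta'g=O(1)$. Theorem 1 for $\widetilde P$, with $\eta'$ and accuracy $\varepsilon/4$, gives (14).

3. By (1) and (14), $\|G\|_\infty=O(1+g\log^2(1/\varepsilon))$. Hence there is $\ell=O(\log^2(1/\varepsilon)+1/g)$ for which the term $C\|G\|_\infty/\ell$ in Lemma 5 is at most $g$. Apply that lemma with accuracy $\varepsilon/2$. □

## 8 Polynomial time algorithm

We use the Turing model. The plant matrices are rational, and so is $\eta$ if it is finite. Their total encoding length is $b$, and $\varepsilon$ is a negative power of two.

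The usual Hankel norm does not see the direct transmission, so for $\eta=\infty$ we need a hypothesis that bounds it. Let $P_{12}$ and $P_{21}$ be the open-loop transfer matrices $u\to z$ and $w\to y$. We call the plant *nondegenerate* if no nonzero constant matrix has the form $P_{12}RP_{21}$ with $R$ a matrix of rational functions. This holds, for instance, if $P_{12}=[G\ \ 1]^\top$ with $G$ scalar and nonconstant.

**Algorithm 1** (regular plant, finite $\eta$)

▷ **Step 1** (Initialize). Take a condition bound $\kappa$ and an integer $\gamma^+$ with $\gamma_\eta+1\leqslant\gamma^+\leqslant\kappa^c$. Put $\gamma^-=0$ and $\gamma=\gamma^+$. Choose $p=\lceil c\log(\kappa\eta/\varepsilon)\rceil$ large enough to be admissible at all levels in $[\varepsilon/4,\gamma^+]$ and to meet the bound of Theorem 1 there with accuracy $\varepsilon/2$.

▷ **Step 2** (Test). Search for a rational solution of $\mathcal L_p(\gamma)$ by the ellipsoid method. If one is found, store it and put $\gamma^+=\gamma$. Otherwise put $\gamma^-=\gamma$.

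◇ **Step 3** (Bisect). If $\gamma^+-\gamma^->\varepsilon/2$, put $\gamma=(\gamma^++\gamma^-)/2$ and return to step 2.

▷ **Step 4** (Recover). Return $\gamma^+$ and the controller obtained from the last stored solution by Proposition 1.

**Theorem 3** *Let $P$ be a stabilizable and detectable plant with rational data. Suppose that $\eta<\infty$, or that $\eta=\infty$ and $P$ is nondegenerate. In deterministic time polynomial in $b$ and $\log(1/\varepsilon)$, one can compute*

(i) *a rational number within $\varepsilon$ of $\gamma_\eta$;*

(ii) *if $P$ is regular, an $\varepsilon$-optimal controller with rational matrices.*

*Proof* 1. We first show that a regular plant has a condition bound $2^{\mathrm{poly}(b)}$. Controllability decomposition and pole placement at zero give rational gains $F,L$ in polynomial time. The solution of $X-A_F^\top XA_F=I$ has polynomial encoding length, and
$$\|A_F^t\|^2\leqslant\|X\|(1-\|X\|^{-1})^t.$$
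The same applies to $A_L$. This gives part (i) of Definition 1.

At $\zeta=e^{i\theta}$, the determinant of $T_{12}^*T_{12}$ is a rational function of $\cos\theta$ of polynomial encoding length, positive on $[-1,1]$. Its minimum is taken at an endpoint or a critical point. By a resultant computation, this minimum is a nonzero root of an integer polynomial of polynomial encoding length, so it is at least $2^{-\mathrm{poly}(b)}$ [18]. Combined with the upper bound on $\|T_{12}\|_\infty$, this bounds the least eigenvalue of $T_{12}^*T_{12}$ from below. The same argument applies to $T_{21}$.

2. Let $P$ be regular and $\eta<\infty$. By step 1, the LMIs of Algorithm 1 have polynomial encoding length. Their solutions lie in a ball of radius $2^{\mathrm{poly}}$. Indeed, in the notation of Sect. 5 we have $M_j=E^*\Theta^jE$, so $\|M_j\|\leqslant\delta^{-2}$, and (7c) bounds the other unknowns.

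Suppose that $\gamma\geqslant\gamma_\eta+\varepsilon/2$, and let $\mu=2^{-cp^3}$ be the margin from Theorem 1. The solutions of margin $\mu/2$ form a convex set which contains a ball of radius $2^{-\mathrm{poly}}$. All points within a distance $2^{-\mathrm{poly}}$ of this set are solutions. Separation for rational LMIs takes polynomial time. The ellipsoid method [7, Theorem 3.2.1] therefore finds a rational solution within a known polynomial number of steps. We stop it after that number of steps and check its output exactly.

A successful test proves $\gamma_\eta<\gamma$ by Proposition 1. An unsuccessful one proves $\gamma<\gamma_\eta+\varepsilon/2$. At termination, $\gamma_\eta<\gamma^+<\gamma_\eta+\varepsilon$. This proves (i) and (ii) in the present case.

3. Let $P$ be arbitrary and $\eta<\infty$. If $T_{12}$ or $T_{21}$ vanishes, we evaluate $\|T_{11}\|_{H,\eta}$ from its Gramians. Otherwise, by Lemma 5, it suffices to compute the value of $\widetilde P$.

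Smith forms over $\mathbb Q[\zeta]$, together with unimodular multipliers, are computable in deterministic polynomial time [17]. If $\alpha\neq0$ is a zero of $g_i$ off the unit circle, then $\alpha$ and $1/\bar\alpha$ are distinct zeros of the product of $g_i$ and its reversal. The root separation bound [18] shows that $\alpha$ is at distance at least $2^{-\mathrm{poly}(b)}$ from the circle. This has two consequences. First, $\widetilde P$ has a condition bound $2^{\mathrm{poly}(b)}$ with zero gains, when its polynomial blocks are realized by shift registers. Second, by root approximation, the coefficients of $g_i^-$ can be computed to $r$ bits in time $\mathrm{poly}(b,r)$.

For $r\geqslant\mathrm{poly}(b)$, rounding these coefficients gives a regular rational plant which shares with $\widetilde P$ a condition bound $\kappa=2^{\mathrm{poly}(b)}$. Enlarge $\kappa$ so that it exceeds both optimal values by one. By Lemma 4, each of the two plants has a parameter of moderate $H_\infty$-norm whose cost is within $\varepsilon/3$ of its optimal value. Using this parameter in the other plant changes the cost by at most $2^{-r}$ times a moderate number. For a suitable $r=\mathrm{poly}(b,\log(1/\varepsilon))$, the two values thus differ by at most $\varepsilon/2$. Step 2, with accuracy $\varepsilon/2$, now gives (i).

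4. Finally, let $\eta=\infty$ and let $P$ be nondegenerate. The Smith multipliers provide polynomial matrices $N_1,N_2$ of polynomial encoding length, whose rows and columns, respectively, span the left null space of $T_{12}$ and the right null space of $T_{21}$. The matrices $T_{12},T_{21}$ differ from $P_{12},P_{21}$ by invertible rational factors on the right and on the left, respectively. So nondegeneracy says that $D\mapsto(N_1D,DN_2)$ is injective on constant matrices. This linear map is rational of polynomial encoding length, so its least singular value is at least $2^{-\mathrm{poly}(b)}$.

For $T\in\mathcal T$ and $G=T-T_{11}$, we have $N_1G=0$ and $GN_2=0$. Hence $\|G(0)\|\leqslant2^{\mathrm{poly}(b)}\|G-G(0)\|_2$, and (1) gives
$$\|T(0)\|\leqslant2^{\mathrm{poly}(b)}(1+\|T\|_H).$$
Consequently $\gamma_\infty\leqslant\gamma_{\eta'}\leqslant\gamma_\infty+\varepsilon/2$ for $\eta'=2^{\mathrm{poly}(b)}/\varepsilon$. Apply the previous steps with $\eta'$ and accuracy $\varepsilon/2$. □

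*Remark 1* The value $\gamma_\eta$ is a lower bound for every controller structure. Theorem 3 therefore measures how much a structured local solution, such as those of [3], loses against unrestricted linear feedback. The theorem does not solve the structured program globally. It is a complexity result: the constants have not been optimized, and we make no claim about solving (7) in floating point arithmetic.

## 9 Continuous time systems

For a continuous time plant, define $\|T\|_{H,\eta}$ as in (2), with the value of $T$ at $s=1$ in place of $T(0)$. The case $\eta=\infty$ is again the usual Hankel norm. Regularity now refers to the imaginary axis including infinity.

**Corollary 2** *Theorems 2 and 3 hold, under the same hypotheses, for continuous time plants. Moreover, prescribing the direct term $D_K$ of the controller does not change $\gamma_\eta$, and Theorem 2 holds under this restriction, with a constant depending also on $D_K$.*

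*Proof* Form the Youla parametrization in continuous time. Rational gains are found by placing the controllable and observable poles at $-1$. The substitution $\zeta=(1-s)/(1+s)$ preserves stability, McMillan degree and Hankel singular values [6]. It turns $\begin{bmatrix}T_{11}&T_{12}\\ T_{21}&0\end{bmatrix}$ into a stable discrete time plant whose stabilizing controllers are the Youla parameters. Regularity and nondegeneracy are preserved, and passing from a parameter to a controller adds $n$ states. This proves the first statement.

We have $D_K=Q(s=\infty)$, and $s=\infty$ corresponds to $\zeta=-1$. Prescribing $D_K$ therefore means that $Q=D_K+(1+\zeta)Q'$ with $Q'$ stable. This replaces $T_{11}$ by $T_{11}+T_{12}D_KT_{21}$ and $T_{12}$ by $(1+\zeta)T_{12}$. The set $\widetilde{\mathcal T}$ is unchanged, so Lemma 5 and Theorem 2 give the rest. □

*Remark 2* In continuous time, the extended norm of [3] charges $T(s=\infty)$. By Corollary 2, its infimum over controllers of all orders is
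$$\max\Big\{\gamma_\infty,\ \min_{D_K}\|D_{11}+D_{12}D_KD_{21}\|\Big\}.$$
Thus the trade-off between memory and direct transmission disappears from the optimal value when the order is free. Corollary 2 applies to the plant of [3, Sect. 10.1], which is nondegenerate because $P_{12}=[G\ \ 1]^\top$.

## 10 Examples and lower bounds

We return to discrete time.

### 10.1 A delay line

Consider the regular plant
$$z(t)=w(t-1)+w(t-2)+u(t-3),\qquad y(t)=w(t),\tag{15}$$
with all signals in $\mathbb R^m$. It has a realization with $n=3m$ states, entries in $\{0,1\}$ and nilpotent state matrix. Its stabilizing controllers are the stable systems $Q$, and $T=(\zeta+\zeta^2)I+\zeta^3Q$.

Synthesis for (15) is a completion problem for an infinite Hankel matrix. Finite versions are studied in [8]. We find the value by classical $L^1$–$L^\infty$ duality, and we bound the order by a determinant version of Newman's argument [13].

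**Theorem 4** *For the plant (15) and every $\eta\in[1,\infty]$, we have $\gamma_\eta=\pi/2$. There are absolute constants $c,\varepsilon_0>0$ such that*
$$k_\eta(\varepsilon)\geqslant c\,n\log^2(1/\varepsilon)\qquad\text{for all }m\geqslant1,\ 0<\varepsilon\leqslant\varepsilon_0 .$$
*In particular, no controller of finite order is optimal.*

*Proof* 1. The function $\frac\pi2e^{3i\theta/2}$ on $(-\pi,\pi)$ has Fourier coefficients $t_j=(-1)^j/(2j-3)$, and $t_1=t_2=1$. Its Fejér means are bounded by $\pi/2$. Therefore $\sum_{j=1}^\ell(1-j/\ell)t_j\zeta^j$ has Hankel norm at most $\pi/2$. Resetting the first two coefficients to $1$ costs at most $3/\ell$. After multiplication by $I$, this gives a closed loop with $T(0)=0$. Hence $\gamma_\eta\leqslant\pi/2$.

2. Suppose that a controller of order $k$ gives $\|T\|_H\leqslant\gamma$. We use Nehari's theorem [12] in Glover's rational form [6]: there is a rational $R$, analytic on $|\zeta|\geqslant1$ including infinity, with $\deg R\leqslant\deg T$ and $\|T+R\|_\infty=\|T\|_H$. The function $\Phi=T+R$ has degree at most $2(3m+k)$, and its Fourier coefficients of index $1$ and $2$ equal $I$.

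The matrices $U(\theta)=e^{-3i\theta/2}\Phi(e^{i\theta})/\gamma$ are contractions. Since $e^{-i\theta}+e^{-2i\theta}=2\cos(\theta/2)e^{-3i\theta/2}$,
$$\frac1\pi\int_{-\pi}^\pi(m-\operatorname{Re}\operatorname{Tr}U)\cos\frac\theta2\,\mathrm d\theta=m\Big(\frac4\pi-\frac2\gamma\Big).$$
The left side is nonnegative, so $\gamma\geqslant\pi/2$. Now let $\gamma=\pi/2+\varepsilon$. From $\|I-U\|_F^2\leqslant2(m-\operatorname{Re}\operatorname{Tr}U)$ we get
$$\int_{-\pi}^\pi\|I-U(\theta)\|_F^2\cos\frac\theta2\,\mathrm d\theta\leqslant6m\varepsilon.\tag{16}$$

3. We show that $\Phi$ must imitate a jump at $\zeta=-1$. Put $\tau=\varepsilon^{1/6}$ and $\Lambda=\log(1/\tau)$, and take $\varepsilon$ so small that $\Lambda\geqslant1$. Let $\nu$ be the probability measure $\mathrm dx/(\Lambda x)$ on $[\tau^2,\tau]$. For $x>0$ put $\theta(x)=\pi-2\arctan x$ and
$$f(x)=\frac1m\Big(\|I-U(\theta(x))\|_F^2+\|I-U(-\theta(x))\|_F^2\Big).$$
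On $(0,1]$ we have $\cos(\theta/2)\,|\theta'(x)|\geqslant x/2$. So (16) gives $\int_0^1f(x)x\,\mathrm dx\leqslant12\varepsilon$, and hence $\int f\,\mathrm d\nu\leqslant12\tau^2$.

Consider the rational matrix
$$X(x)=iI+\frac{1-\tau}\gamma\,\Phi\Big(\frac{ix-1}{ix+1}\Big).$$
At $\pm x$, with $x>0$, the argument of $\Phi$ is $e^{\pm i\theta(x)}$, and $|e^{\pm3i\theta(x)/2}\pm i|\leqslant3x$. For $x\in[\tau^2,\tau]$, both $\|X(x)\|_F^2$ and $\|X(-x)-2iI\|_F^2$ are therefore at most $m(32\tau^2+2f(x))$. Each has $\nu$-mean at most $56m\tau^2$.

4. Let $g=\det X$, a rational function of degree at most $2(3m+k)$. The arithmetic–geometric mean inequality and Jensen's inequality give
$$\int\log|g(x)|\,\mathrm d\nu\leqslant\frac m2\log(56\tau^2)\leqslant-m\Lambda+3m.$$
All singular values of $X(-x)$ are at least $\tau$. At most $\|X(-x)-2iI\|_F^2$ of them are smaller than $1$. Thus, for small $\varepsilon$,
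$$\int\log|g(-x)|\,\mathrm d\nu\geqslant-56m\tau^2\Lambda\geqslant-m.$$
Subtracting, we find
$$\int_{\tau^2}^\tau\log\left|\frac{g(-x)}{g(x)}\right|\frac{\mathrm dx}x\geqslant m\Lambda(\Lambda-4).\tag{17}$$

5. For every $\alpha\in\mathbb C$,
$$\int_0^\infty\left|\log\Big|\frac{x+\alpha}{x-\alpha}\Big|\right|\frac{\mathrm dx}x\leqslant\frac{\pi^2}2 .$$
Indeed, the integrand does not decrease when $\alpha$ is replaced by its real part, and the integral equals $\pi^2/2$ for real $\alpha\neq0$. The function $g$ has at most $4(3m+k)$ finite zeros and poles in total. So (17) implies
$$2\pi^2(3m+k)\geqslant m\Lambda(\Lambda-4).$$
Since $\Lambda=\frac16\log(1/\varepsilon)$, the theorem follows. □

*Remark 3* Consider a finite system of polynomial equations and inequalities in $\gamma$ and auxiliary unknowns, with real algebraic coefficients. By the Tarski–Seidenberg theorem, the infimum of the feasible $\gamma$ is algebraic if it is finite. Since $\pi/2$ is transcendental, no finite system of LMIs, Riccati equations and spectral radius conditions with algebraic coefficients describes the achievable Hankel norms of (15). The classical solutions of $H_2$- and $H_\infty$-synthesis, and of Hankel norm model reduction, have this form for integer data.

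*Remark 4* Infinite-dimensional stable controllers do not attain the optimum either. Let $m=1$ and $\|T\|_H=\pi/2$. Then (16) holds with $\varepsilon=0$ for a Nehari symbol of $T$, so $U=1$ almost everywhere. This forces
$$T(\zeta)=\sum_{j\geqslant1}\frac{(-\zeta)^j}{2j-3}=\zeta+\zeta^{3/2}\arctan\zeta^{1/2},$$
which is unbounded as $\zeta\to-1$.

### 10.2 Zeros on the unit circle

The second term in Theorem 2 is also needed.

**Proposition 3** *Consider the scalar plant*
$$z(t)=w(t-1)+u(t)-u(t-2),\qquad y(t)=w(t),$$
*realized with two delay states. For every $\eta\in[1,\infty]$, we have $\gamma_\eta=0$ and $k_\eta(\varepsilon)\geqslant1/\varepsilon-2$.*

*Proof* Here $T=\zeta+(1-\zeta^2)Q$. The factors $\widetilde T_{12},\widetilde T_{21}$ are nonzero constants, so $0\in\widetilde{\mathcal T}$, and Lemma 5 gives $\gamma_\eta=0$. Every closed loop satisfies $T(1)-T(-1)=2$, so its odd Taylor coefficients sum to $1$. For a controller of order $k$, inequality (1) gives $1\leqslant(k+2)\|T\|_H$. □

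## 11 Conclusion

Hankel synthesis need not have an optimal controller or an algebraic optimal value. Nevertheless, for rational data its global value can be computed to any accuracy in polynomial time. In discrete time this holds for the extended norm and all stabilizable and detectable plants, and in either time domain it holds for the usual norm and nondegenerate plants. If the plant is also regular, the same computation returns a controller. For a fixed plant, the order needed for accuracy $\varepsilon$ is at most proportional to $\log^2(1/\varepsilon)$ when the optimal value is positive, and to $1/\varepsilon$ when it is zero. Both rates occur.
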